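\documentclass[10pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[textwidth=5.8in,textheight=8.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\SCT}{\textrm{SCT}}
\newcommand{\BM}{B_{\max}}
\newcommand{\Bz}{B_0}
\newcommand{\OPT}{\mathrm{OPT}}

\title{\bfseries A Short NP-Hardness Proof for Average Completion Time\\
under Partial Recharging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A device that runs on a battery executes a batch of jobs and may pause
between them to acquire any amount of energy that fits, at one unit of
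time per unit of energy. Kumar, Nasiri, Paul, and Gopalakrishnan showed
that minimizing the average completion time is NP-hard for binary-encoded
inputs when execution times and energy demands are unrelated and the
initial charge is positive. Their proof analyzes the structure of optimal
schedules, the position of a special anchor job, and an auxiliary cost
function. We prove the same theorem in about a page without any of these.
In our reduction from Partition, the cost of every job order splits into
terms that can be bounded one at a time, and the bounds are all tight
exactly when the order encodes a partition. The hard instances start with
a full battery and have positive execution times and demands. By scaling,
the problem with unrelated parameters also remains NP-hard for each fixed
setup time per recharge.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A drone has four round trips to fly from its depot. The trips last 1, 2, 3,
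and 4 minutes. The shorter ones carry the heavier parcels, and the four
trips use 18, 16, 14, and 12 units of energy, respectively. The battery
starts full, with 30 units, and the charger at the depot supplies one unit
per minute. The operator wants the trips to finish as early as possible on
average.

Two sorting rules suggest themselves. Flying the shortest trip first gives
completion times 1, 7, 24, and 40, with total 72. Sorting by flight time
plus charging time reverses the order and gives 4, 7, 21, and 40, again
with total 72. The order $(1,4,3,2)$ is better than both: its completion
times are 1, 5, 22, and 40, with total 68. This order has two properties.
The shortest trips lie at its two ends, and its two halves have the same
flight time. We will see that on instances of this kind the first property
is easy to arrange, while arranging both means solving Partition.

\subsection{The Scheduling-and-Charging Problem}

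The example belongs to the \emph{Scheduling-and-Charging Problem} of
Gopalakrishnan et al.~\cite{rtss} and Kumar et al.~\cite{kumar}. Job $J_i$
runs for $e_i$ time units and uses $b_i$ units of energy, and the battery
initially holds $\Bz$ units. Under \emph{partial recharging}, the scheduler
picks the size of each recharge. We work with the sum of completion times
(\SCT{}), which has the same minimizers as the average.

If $\Bz=0$, then sorting by $e_i+b_i$ is optimal, and if $\Bz$ covers the
whole batch, then sorting by $e_i$ is optimal. The complexity between these
extremes remained open in~\cite{rtss}. Kumar et al.\ closed this gap in the
classification by proving NP-hardness~\cite[Theorem~13]{kumar}. We know of
no other proof.

\subsection{Results}

We give a short proof of their theorem: with arbitrary $(e_i,b_i)$,
$\Bz>0$, and numbers written in binary, minimizing \SCT{} under partial
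recharging without setup time is NP-hard (\cref{thm:main}). The reduction
turns $m$ integers into $2m$ jobs with positive parameters, and the battery
starts full. The only result that we use without proof is the
NP-completeness of Partition.

We also note that the same problem stays NP-hard when each recharge incurs
a setup time $h$, for every constant $h$ (\cref{cor:setup}). Kumar et al.\
ask about fixed setup times. The corollary answers their question for
partial recharging with arbitrary $(e_i,b_i)$.

\subsection{Scope}

Kumar et al.\ classify 32 variants, with and without setup time, and give
several approximation algorithms. We revisit only the theorem that settles
the case left open in~\cite{rtss}. Like theirs, our reduction proves
NP-hardness in the ordinary sense and not in the strong sense.

\subsection{Relation to the Original Proof}
\label{sec:relation}

The original reduction uses two copies each of $m+1$ job types, together
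with a long \emph{anchor} job that needs no energy. Beyond the formula for
a fixed order (our \cref{lem:order}), it takes five lemmas, four of which
are proved in an appendix. Exchange arguments first give the structure of
an optimal schedule and confine the anchor to two positions. An auxiliary
cost is evaluated as a quadratic form in the imbalance between the two
sides of the anchor, and is then corrected to the true cost. Finally, the
two positions of the anchor are treated separately.

Our instance has no anchor. Its cost has one formula that is valid for
all job orders, so we need no exchange arguments and no prior knowledge of
optimal schedules.

The ingredients of the instance are not new. The original reduction already
lets the demand fall by two for each extra unit of execution time. Our
exact demands and battery size come from a different reduction of Kumar et
al., for the number of tardy jobs~\cite[Theorem~18]{kumar}, which also
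computes the completion time at the middle position. Our execution times
form an instance of the Even-Odd Partition problem of Garey, Tarjan, and
Wilfong~\cite{gtw}. Our contribution is to combine the two and to add the
remaining completion times in symmetric pairs.

\section{System Model}
\label{sec:model}

We recall the part of the model of~\cite{kumar} that the proof needs.

\subsection{Jobs and Battery}

Jobs $J_1,\ldots,J_n$ are ready at time zero and run without preemption on
one device. The input gives each job an execution time $e_i\ge0$ and an
energy demand $b_i\ge0$. It also gives a battery capacity $\BM>0$ and an
initial energy $\Bz\ge0$. These numbers are integers, and neither $\Bz$ nor
any $b_i$ exceeds $\BM$. We call $(e_i,b_i)$ \emph{arbitrary} when no
relation between the two parameters is imposed.

\subsection{Schedules and Objective}

A schedule specifies an order $\pi$ and, for each position $j$, an integer
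amount $q_j\ge0$ to be acquired just before job $J_{\pi(j)}$. The battery
level after that job is $B_j=B_{j-1}+q_j-b_{\pi(j)}$. Feasibility means
that
\[
  b_{\pi(j)}\le B_{j-1}+q_j\le\BM\qquad(1\le j\le n).
\]
Except in \cref{sec:setup}, a recharge of $q$ units lasts $q$ time units.
No job runs during a recharge. With the prefix sums
\[
  E_j=\sum_{k\le j}e_{\pi(k)},\qquad
  P_j=\sum_{k\le j}b_{\pi(k)},\qquad
  Q_j=\sum_{k\le j}q_k,
\]
the job in position $j$ therefore completes at $C_j=E_j+Q_j$. The objective
is $\SCT=\sum_jC_j$. We let $E=\sum_ie_i$.

\section{Partial Recharging without Setup Time}
\label{sec:partial}

We begin by eliminating the recharge amounts, which leaves a problem about
orders alone. We then give the reduction.

\subsection{Recharging for a Fixed Order}

For a given order, it is best to acquire energy only when the next job
lacks it. This is the minimum-recharging rule of~\cite[Lemma~6]{kumar}; we
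include the proof to keep the argument self-contained.

\begin{lemma}[Completion times of an order]
\label{lem:order}
Fix an order. Every feasible schedule in this order satisfies
\begin{equation}
  C_j\ge\max\{E_j,\;E_j+P_j-\Bz\}\qquad(1\le j\le n),
  \label{eq:order}
\end{equation}
and one feasible schedule attains equality at all positions.
\end{lemma}

\begin{proof}
The bound follows from $Q_j\ge0$ and $B_j=\Bz+Q_j-P_j\ge0$. For equality,
take $q_j=\max\{0,b_{\pi(j)}-B_{j-1}\}$. The $j$-th job then starts at
level $\max\{B_{j-1},b_{\pi(j)}\}\le\BM$, so the schedule is feasible.
Moreover $Q_j=\max\{Q_{j-1},P_j-\Bz\}$. Since $Q_0=0$ and $P_j$ is
nondecreasing, this gives $Q_j=\max\{0,P_j-\Bz\}$.
\end{proof}

For the rest of this section, we identify each order with the schedule that
attains equality in~\eqref{eq:order}.

\subsection{Arbitrary \texorpdfstring{$(e_i,b_i)$}{(e,b)}: NP-hardness}

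We reduce from the following problem, which is NP-complete~\cite{karp}.

\begin{definition}[Partition]
The input is a list of $m\ge2$ positive integers $a_1,\ldots,a_m$ with an
even total $2T$. The question is whether $\sum_{k\in Y}a_k=T$ for some
$Y\subseteq\{1,\ldots,m\}$.
\end{definition}

The demands in the reduction make the two ends of a schedule symmetric. In
the first half, a completion time equals the execution time already spent.
In the second half, it equals a constant plus the execution time still to
come. Short jobs therefore belong at both ends, and the middle completion
time measures how evenly the two halves are loaded.

\begin{theorem}[Hardness of \SCT{}]
\label{thm:main}
Under partial recharging without setup time, with arbitrary $(e_i,b_i)$ and
$\Bz>0$, it is NP-complete to decide whether a binary-encoded instance has
a feasible schedule with \SCT{} at most a given integer $D$. This holds
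even if $\Bz=\BM$ and all $e_i$ and $b_i$ are positive.
\end{theorem}

\begin{proof}
An order is a certificate by \cref{lem:order}, so the problem is in NP.

\medskip\noindent\emph{Construction.}
From an instance of Partition, create $2m$ jobs with execution times
\[
  e_{2k-1}=2kT,\qquad e_{2k}=2kT+a_k\qquad(1\le k\le m).
\]
Because $0<a_k<2T$, we have $0<e_1<e_2<\cdots<e_{2m}$. Their total $E$
satisfies $E/2=m(m+1)T+T$. Set
\[
  b_i=2(E-e_i),\qquad \Bz=\BM=(2m-1)E,
\]
so that $0<b_i<2E\le\BM$. Let $L_k=e_1+\cdots+e_{2k}$ be the total
execution time of the $2k$ shortest jobs, and take the threshold
\[
  D=m(m+1)E+\sum_{k=1}^{m-1}L_k+\frac E2.
\]
All these numbers are integers of magnitude $O(m^4T)$ and can be computed
in polynomial time.

\medskip\noindent\emph{Cost of an order.}
In any order $P_j=2jE-2E_j$, so \cref{lem:order} gives
\[
  C_j=\max\{E_j,\;2(j-m)E+(E-E_j)\}.
\]
Both $E_j$ and $E-E_j$ lie in $[0,E]$. The first entry thus attains the
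maximum when $j<m$, and the second when $j>m$. Consequently
$C_m=E/2+|E_m-E/2|$ and $C_{2m}=2mE$, and the other positions pair up as
\[
  C_k+C_{2m-k}=2(m-k)E+W_k\qquad(1\le k<m),
\]
where $W_k=E_k+(E-E_{2m-k})$ is the total execution time of the first $k$
and the last $k$ jobs. Adding these equations yields
\begin{equation}
  \SCT=D+\sum_{k=1}^{m-1}(W_k-L_k)+\Bigl|E_m-\frac E2\Bigr|.
  \label{eq:cost}
\end{equation}

\medskip\noindent\emph{Correctness.}
Since $W_k$ is the execution time of $2k$ different jobs, $W_k\ge L_k$. The
execution times are distinct, so equality holds exactly when those jobs are
$J_1,\ldots,J_{2k}$. Hence $W_k=L_k$ for all $k<m$ if and only if, for each
$k=1,\ldots,m$, the jobs $J_{2k-1}$ and $J_{2k}$ occupy positions $k$ and
$2m+1-k$ in either arrangement. Call such an order \emph{nested}.
By~\eqref{eq:cost}, an order has $\SCT\le D$ if and only if it is nested
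and $E_m=E/2$.

The nested orders correspond one-to-one to the sets
$Y\subseteq\{1,\ldots,m\}$, where $k\in Y$ means that $J_{2k}$ takes
position $k$. For the order that corresponds to $Y$,
\[
  E_m=\sum_{k=1}^m2kT+\sum_{k\in Y}a_k
     =\frac E2-T+\sum_{k\in Y}a_k.
\]
Some order therefore has $\SCT\le D$ if and only if some $Y$ has
$\sum_{k\in Y}a_k=T$.
\end{proof}

\begin{remark}[Larger capacities]
The capacity does not appear in~\eqref{eq:order}. The proof is therefore
unchanged if we keep $\Bz=(2m-1)E$ and enlarge $\BM$, so that the battery
starts only partly charged.
\end{remark}

The drone of \cref{sec:intro} has demands and a battery of the same form,
with $m=2$ and $E=10$. There $D=60+3+5=68$, and~\eqref{eq:cost} confirms
that the order $(1,4,3,2)$ is optimal.

\section{Hardness with Setup Time}
\label{sec:setup}

Kumar et al.\ also study recharges that last $h+q$ time units whenever
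$q>0$. Their strong NP-hardness proof for \SCT{} in that model lets $h$
grow with the instance. For a constant $h$, we can instead enlarge the jobs
until the setups cannot change the answer. This scaling argument would
apply equally to their original instances without setup time.

\begin{corollary}[Fixed setup time]
\label{cor:setup}
For every fixed integer $h\ge0$, minimizing \SCT{} under partial recharging
with setup time $h$, arbitrary $(e_i,b_i)$, and $\Bz>0$ is NP-hard for
binary-encoded inputs.
\end{corollary}

\begin{proof}
Take an instance from \cref{thm:main} with $n$ jobs, threshold $D$, and
optimum $\OPT$. Multiply $\Bz$, $\BM$, and all $e_i$ and $b_i$ by
$\lambda=hn^2+1$. By \cref{lem:order}, the optimum without setup time
becomes $\lambda\,\OPT$. Setups do not affect feasibility, and they add
between $0$ and $hn$ to each completion time. The optimum with setup time
thus lies between $\lambda\,\OPT$ and $\lambda\,\OPT+\lambda-1$. Since
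$\OPT$ and $D$ are integers, it is at most $\lambda D+\lambda-1$ if and
only if $\OPT\le D$.
\end{proof}

\section{Related Work}
\label{sec:related}

The closest work is that of Kumar et al.~\cite{kumar}, whose two reductions
we discussed in \cref{sec:relation}. Two other lines of work share the
combinatorial pattern of our proof.

\subsection{Earliness and Tardiness}

Garey, Tarjan, and Wilfong~\cite{gtw} prove Even-Odd Partition NP-complete
in their study of earliness and tardiness penalties. That problem asks for
an equal split of an increasing list of $2m$ integers that separates each
of the $m$ consecutive pairs. Our execution times follow the standard
passage from Partition to this problem, in which $a_k$ becomes the
difference within the $k$-th pair.

Kanet~\cite{kanet} minimizes the total deviation of completion times from a
sufficiently late common due date. There, as in~\eqref{eq:cost}, the weight
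of a position depends on its distance from an end of the schedule, which
leaves a free choice of side within pairs of jobs. Hall, Kubiak, and
Sethi~\cite{hks} and Hoogeveen and van de Velde~\cite{hv} show that an
early due date makes that problem NP-hard. In our instance, the initial
charge plays a role similar to that of the early due date.

\subsection{Scheduling with an External Resource}

Briskorn, Davari, and Matuschke~\cite{bdm} reduce Even-Odd Partition to
minimizing the sum of completion times when some jobs need a resource that
is rented for a limited period. Their threshold likewise forces each pair
of jobs into two positions of equal weight. They use two additional jobs to
delimit the rental period, whereas in our instance the depletion of the
battery marks the middle of the schedule.

\section{Conclusions}
\label{sec:conclusions}

The NP-hardness of the average completion time under partial recharging,
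with unrelated job parameters and a positive initial charge, follows from
the single identity~\eqref{eq:cost}. Its symmetric terms place one job of
each pair in each half of the schedule, and its last term asks for halves
of equal execution time.

\subsection*{Open Problems}

\emph{Strong NP-hardness and approximation.}
Our reduction uses large numbers. It does not decide whether the problem
without setup time is strongly NP-hard, and it leaves open the question of
Kumar et al.\ about a fully polynomial-time approximation scheme.

\emph{Fixed setup time for structured jobs.}
When execution times are all equal, or when $e_i=b_i$, sorting minimizes
\SCT{} under partial recharging at $h=0$~\cite{kumar}. Scaling therefore
gives no hardness result for these two classes at a fixed $h>0$, and we do
not know their complexity.

\end{document}
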